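# Optimal Spectral Algorithms for Stable Equivariant Views of Correlated Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed number of Gaussian vectors, with a positive definite correlation matrix, are observed through independent channels that output symmetric matrices. The channels have no prescribed form. We assume that they commute with rotations and that two spectral measures of each output converge. For an irreducible correlation matrix and informative views, we prove that an eigenvector of a regularized linearized TAP matrix comes arbitrarily close to the Bayes-optimal overlaps, provided each view is stable under infinitesimal noise. Stability is necessary for optimality alongside all stable partners, and it holds for every view with an arbitrarily small independent GOE component. The weak recovery threshold is explicit. For two views with correlation $\rho$ it is $\rho^4\chi_1\chi_2=1$, where $\chi_\ell$ is the $\chi^2$-divergence between the two spectral measures of view $\ell$. The algorithm uses knowledge of these measures and of the correlations.

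## 1. Introduction

Data sets collected on the same objects often carry correlated signals, and a signal that is invisible in each data set may be recoverable from all of them together. Statistical physics suggests how to combine them: write the Thouless–Anderson–Palmer (TAP) equations, linearize at the uninformative point, and take an eigenvector.

Du, Hu and Lepsveridze [DHL] proved that this recipe reaches the information-theoretic threshold in three two-view models: canonical correlation analysis (CCA), and the correlated spiked Wigner and Wishart models. Each model needed its own random matrix analysis and its own likelihood computation. They asked for general conditions under which the recipe is optimal.

Their three thresholds can all be written as $\rho^4\chi_1\chi_2=1$, with $\chi_\ell$ depending on view $\ell$ alone. We show that this is a consequence of rotational symmetry, and we answer their question for Gaussian signals and rotation-equivariant matrix channels. Neither the algorithm nor the lower bound needs a formula for the likelihood.

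### 1.1. Model and problem formulation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. We write $\mu(\phi)=\int\phi\,d\mu$. A GOE matrix has density proportional to $\exp(-n\|Z\|_F^2/4)$. Inequalities between vectors hold in every coordinate, and w.h.p. means with probability tending to one as $n\to\infty$.

**Definition 1.1.** A *view* is a sequence of channels, from $x\in\mathbb R^n$ to a real symmetric $n\times n$ matrix $Y$, with two properties.

1. For every orthogonal $O$, the output on input $Ox$ has the law of $OYO^\top$.
2. For $x\sim\mathcal N(0,I_n)$ we have $\mathbb E\|Y\|_F^2<\infty$, and there are probability measures $\mu,\nu$ on $\mathbb R$ such that, for every bounded continuous $\phi$,
$$\tfrac1n\operatorname{Tr}\phi(Y)\to\mu(\phi),\qquad \tfrac1n\,x^\top\phi(Y)x\to\nu(\phi)\qquad\text{in probability.}$$

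Let $f$ be the density with respect to $\mu$ of the absolutely continuous part of $\nu$. Put $\chi=\mu((f-1)^2)$ if $\nu\ll\mu$, and $\chi=\infty$ otherwise. For $\gamma\ge0$ define
$$m(\gamma)=\int\frac{f}{1+\gamma f}\,d\mu,\qquad \theta(\gamma)=\frac1{m(\gamma)}-1-\gamma\in[0,\infty].$$

**The multi-view model.** Fix $L$ views and a positive definite $L\times L$ matrix $R$ with unit diagonal. Draw $x=(x_1,\dots,x_L)\sim\mathcal N(0,R\otimes I_n)$, and pass each $x_\ell$ independently through view $\ell$ to obtain $Y_\ell$. The optimal overlap is
$$\mathrm{Ov}_\ell=\sup_{\hat v}\ \tfrac1n\,\mathbb E\langle\hat v,x_\ell\rangle^2,$$
where $\hat v$ ranges over unit vectors computed from $Y_1,\dots,Y_L$, at any computational cost. The model is *nondegenerate* if $L\ge2$, $R$ is irreducible, and every $\chi_\ell>0$.

**Order parameters.** For $\theta\in[0,\infty]^L$, with $\infty\cdot0=0$, set
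$$\Gamma_\ell(\theta)=\min_{u\in\mathbb R^L,\ u_\ell=1}\Big\{u^\top R^{-1}u+\sum_{k\ne\ell}\theta_ku_k^2\Big\}-1 .$$
Let $\gamma^*$ be the largest fixed point in $[0,\infty)^L$ of $\Phi(\gamma)=\Gamma(\theta_1(\gamma_1),\dots,\theta_L(\gamma_L))$. Define
$$q_\ell=1-m_\ell(\gamma_\ell^*),\qquad \Lambda=\lambda_{\max}\Big(\big(\sqrt{\chi_\ell\chi_k}\,R_{\ell k}^2\,\mathbf 1_{\ell\ne k}\big)_{\ell,k}\Big),$$
with $\Lambda=\infty$ if some $\chi_\ell=\infty$. For two views, $\Lambda=\rho^2\sqrt{\chi_1\chi_2}$.

**Stability.** Our condition concerns one view at a time. For $\gamma>0$, let $y=x+\gamma^{-1/2}z$ with $z$ an independent standard Gaussian vector. This side information stands in for the other views. Put
$$\hat x=\mathbb E[x\mid Y,y],\qquad \mathcal M_n(\gamma;Y)=\tfrac1n\mathbb E|x-\hat x|^2 .$$
Let $Y^t=Y+\sqrt t\,Z$, with $Z$ an independent GOE matrix. This is again a view (Section 3), and we mark its parameters with a superscript $t$.

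**Definition 1.2.** A view is *stable* if, for every $\gamma>0$,
$$\lim_{t\downarrow0}\limsup_{n\to\infty}\big[\mathcal M_n(\gamma;Y^t)-\mathcal M_n(\gamma;Y)\big]=0 .$$
It is *linear* if $\mathcal M_n(\gamma;Y)\to m(\gamma)$ for every $\gamma>0$.

By (3) below, linearity means that estimators of the form $g(Y)y$ approach the Bayes risk.

### 1.2. Main results

The linearized TAP matrix of the model is formally
$$(R^{-1}-I_L)\otimes I_n+\bigoplus_\ell f_\ell(Y_\ell)^{-1}.\tag{1}$$

**Theorem 1.3 (Informal).** *In a nondegenerate model with stable views, weak recovery is possible exactly when $\Lambda>1$. In that case an eigenvector of a regularized form of (1) comes arbitrarily close to the optimal overlaps, which converge to $q_1,\dots,q_L$.*

Regularization is needed because $f_\ell$ may be rough, zero or unbounded. Take $t>0$ and $0<\epsilon<\lambda_{\min}(R)$. For each $\ell$, partition $\mathbb R$ into finitely many intervals $J$ with $\mu_\ell^t(J)>0$. Define
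$$H=\big((1-\epsilon)(R-\epsilon I_L)^{-1}-I_L\big)\otimes I_n+\bigoplus_\ell h_\ell(Y_\ell^t),\qquad h_\ell=\Big(\epsilon+(1-\epsilon)\frac{\nu_\ell^t(J)}{\mu_\ell^t(J)}\Big)^{-1}\text{ on }J.\tag{2}$$
The algorithm draws the noise in $Y_\ell^t$ itself, independently for each view.

**Theorem 1.4 (Spectral algorithm).** *Suppose the model is nondegenerate. The views need not be stable. If $\Lambda\le1$, then $q=0$. If $\Lambda>1$, then $q>0$, and for every $\zeta>0$ there are $t$, $\epsilon$ and partitions, depending only on $\zeta$, $R$ and $(\mu_\ell,\nu_\ell)_\ell$, for which the following hold.*

1. *The eigenvalue of $H$ closest to zero tends to zero in probability, and w.h.p. it is simple. Its eigenvector $(v_1,\dots,v_L)$ satisfies w.h.p.*
$$\frac{\langle v_\ell,x_\ell\rangle^2}{n|v_\ell|^2}\ge q_\ell-\zeta\qquad\text{for every }\ell.$$
2. *If instead the $Y_\ell$ are independent and orthogonally invariant, with limiting spectra $\mu_\ell$, then w.h.p. the spectrum of $H$ avoids a fixed neighbourhood of zero. Thus $H$ also achieves strong detection.*

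**Theorem 1.5 (Optimality).** *If all views are stable, then $\limsup_n\mathrm{Ov}_\ell\le q_\ell$ for every $\ell$. If the model is also nondegenerate, then $\mathrm{Ov}_\ell\to q_\ell$.*

The next theorem shows that the hypothesis is both generic and sharp.

**Theorem 1.6 (Stable views).** *For every view $Y$ and every $t>0$, the view $Y^t$ is stable. Moreover, the following properties of a view are equivalent.*

- *(a) It is stable.*
- *(b) It is linear.*
- *(c) $\limsup_n\mathrm{Ov}_1\le q_1$ in every model in which it is the first view and all other views are stable.*

This gives a formula that needs no stability assumption.

**Corollary 1.7.** *In any nondegenerate model, let $\mathrm{Ov}_\ell^t$ be the optimal overlap from $Y_1^t,\dots,Y_L^t$. Then both $\liminf_n\mathrm{Ov}_\ell^t$ and $\limsup_n\mathrm{Ov}_\ell^t$ increase to $q_\ell$ as $t\downarrow0$.*

The three models of [DHL] consist of stable views (Appendix B). The following values give their thresholds.

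| View | $f(\lambda)$ | $\chi$ |
|---|---|---|
| Spiked Wigner, $\alpha<1$ | $(1+\alpha^2-\alpha\lambda)^{-1}$ | $\alpha^2/(1-\alpha^2)$ |
| Spiked Wishart, $\tau\alpha^2<1$ | $(1+\alpha\tau-\frac{\alpha}{1+\alpha}\lambda)^{-1}$ | $\tau\alpha^2/(1-\tau\alpha^2)$ |
| CCA, with the canonical variate as signal | $\lambda$ | $\tau$ |

Appendix B also covers spikes in trace-ensemble noise. Theorem 1.6 covers any self-adjoint polynomial in $xx^\top/n$ and independent GOE matrices, observed in further GOE noise. Views of different kinds may be mixed freely.

### 1.3. Related work and connections to our approach

The closest works are [DHL] and that of Yang, Sen and Lu [YSL], who find the spectral threshold and overlaps for $L$ spiked Wigner views, with a matching threshold lower bound. Correlated spiked models are also studied in [KZ, Li], and Bayes risks for finite-rank models in Gaussian noise in [Re]. Optimal accuracy in the CCA model is treated in [RC]. These works concern specific likelihoods, and we do not claim the three special cases above as new.

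For a single spike in rotationally invariant noise, Bayes-optimal errors are predicted by the replica method in [BCMS, BCMX, CS+]. Dudeja, Liu and Ma [DLM] prove optimality within a class of iterative algorithms. The pair $(\mu,\nu)$ and denoisers built from $d\nu/d\mu$ appear in their work. Our fixed point equations are of the adaptive TAP and vector AMP type [OW, RSF].

Our main new step is the proof that symmetry and a little noise force the exact posterior mean to be asymptotically linear, whatever the channel. Its averaging over the noise level is in the spirit of the pinning lemma [Mo]. Reading the overlap from the bulk spectrum parallels condensation in the spherical spin glass [KTJ]. The factorization (8) adapts Haagerup's treatment of the $R$-transform [Ha].

### 1.4. Proof outline

Section 2 studies the order parameters. In Section 3, rotation invariance expresses $\hat xy^\top-y\hat x^\top$ as a commutator with $Y$, and an information inequality bounds this commutator. It follows that $\hat x$ is nearly parallel to $y$ in narrow spectral windows, which is linearity.

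Log-likelihoods add across views, so the joint posterior score is then close to $Hx$ for a TAP matrix $H$. In Section 4, integration by parts identifies the posterior second moment with $H^{-1}$ away from the near-kernel of $H$. The Stieltjes transform of $H$ gives the mass left in the near-kernel. Section 5 shows that, for (2), the near-kernel is one-dimensional. Section 6 deduces the lower bounds.

### 1.5. Extensions and open questions

Unlike the procedures of [DHL], ours uses the model parameters. We do not treat singular $R$, non-Gaussian signals, or channels without rotational symmetry.

We prove no lower bound for detection, and none in terms of $(\mu_\ell,\nu_\ell)$ holds for all stable views. Take $Y_\ell=w_\ell w_\ell^\top/n$, where $w_\ell$ is $n^{-1/10}x_\ell$ plus standard Gaussian noise. These views are linear with $\chi_\ell=0$. Yet $|\langle w_1,w_2\rangle|$ has order $n^{4/5}$ when $\rho\ne0$, and order $n^{1/2}$ when $\rho=0$.

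## 2. TAP motivation and the order parameter equations

If $x_\ell$ given $Y_\ell$ had law $\mathcal N(0,f_\ell(Y_\ell))$, then Bayes' rule would give the joint posterior the precision matrix (1). A recoverable direction has diverging posterior variance, so it should be a null vector. For spiked Wigner and Wishart views, (1) equals $(R^{-1}\otimes I)(I-W^\rho)$, where $W^\rho$ is the linearized TAP matrix of [DHL]. One can read $\gamma_\ell$ as the signal-to-noise ratio that view $\ell$ receives from the others, and $\theta_\ell$ as the one it returns. The proofs do not use this heuristic.

Pointwise minimization gives, for $\gamma>0$,
$$m(\gamma)=\min_g\big\{\nu((1-g)^2)+\gamma^{-1}\mu(g^2)\big\}\tag{3}$$
over bounded measurable $g$. The minimizer $g_*$ is $\gamma f/(1+\gamma f)$, and equals $1$ on a $\mu$-null set carrying the singular part of $\nu$. Continuous functions, or step functions, with values in $[0,1]$ give the same infimum. For bounded continuous $g$, the expression in braces is the limit of $\frac1n\mathbb E|x-g(Y)y|^2$. Hence every view satisfies $\limsup_n\mathcal M_n\le m$.

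Either $\theta\equiv\infty$, or $\theta$ is finite, continuous on $[0,\infty)$ and analytic on $(0,\infty)$. In the second case put $\kappa=f/(1+\gamma f)$. Then $m=\mu(\kappa)$, $m'=-\mu(\kappa^2)$ and $m''=2\mu(\kappa^3)$. By Cauchy–Schwarz, $\theta$ is nondecreasing and concave. In both cases $\theta(\gamma)/\gamma\uparrow\chi$ as $\gamma\downarrow0$.

The map $\Gamma$ is continuous, bounded, nondecreasing and concave, with $\Gamma(0)=0$. For finite $\theta$, put $\Theta=\operatorname{diag}\theta$ and $C=(R^{-1}+\Theta)^{-1}$. Then
$$\Gamma_\ell(\theta)=C_{\ell\ell}^{-1}-1-\theta_\ell,\qquad \partial_k\Gamma_\ell=C_{\ell k}^2/C_{\ell\ell}^2\quad(k\ne\ell).\tag{4}$$
If $\Gamma_\ell(\theta)>0$, then $c\mapsto\Gamma_\ell(c\theta)/c$ is nonincreasing, rational and not constant on $(0,\infty)$. Therefore
$$\Gamma_\ell(c\theta)>c\,\Gamma_\ell(\theta)\qquad(0<c<1).\tag{5}$$

For $\eta\ge0$, let $\Phi_\eta(\gamma)=\eta\mathbf 1+\Gamma(\theta(\gamma)+\eta\mathbf 1)$. Write $\theta^*=\theta(\gamma^*)$.

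**Lemma 2.1.**

1. *$\Phi_\eta$ has a largest fixed point $\gamma^\eta$. It dominates every $\gamma$ with $\gamma\le\Phi_\eta(\gamma)$, and $\gamma^\eta\downarrow\gamma^*$ as $\eta\downarrow0$.*
2. *If $\gamma^\eta>0$, then $\Phi_\eta(c\gamma^\eta)>c\gamma^\eta$ for $0<c<1$.*
3. *Suppose the functions $\theta_\ell$ are finite. Then $D\Phi_\eta(\gamma^\eta)$ has spectral radius less than one whenever $\gamma^\eta>0$, and $\gamma^\eta$ is analytic in $\eta>0$.*
4. *In a nondegenerate model, $q=0$ if $\Lambda\le1$, while $\gamma^*>0$ and $q>0$ if $\Lambda>1$.*

*Proof.* Part 1 follows by monotone iteration from a large vector, and continuity. Part 2 follows from (5) and $\theta(c\gamma)\ge c\,\theta(\gamma)$ when $\eta=0$. When $\eta>0$, it follows from concavity and $\Phi_\eta(0)\ge\eta\mathbf 1$.

Concavity gives $\Phi_\eta(\gamma^\eta/2)\le\gamma^\eta-\frac12D\Phi_\eta(\gamma^\eta)\gamma^\eta$. By part 2, the nonnegative Jacobian strictly contracts the positive vector $\gamma^\eta$, which bounds its spectral radius. For $\eta>0$ the fixed point is unique. Indeed, if $\gamma$ is another one and $c\in(0,1)$ is maximal with $\gamma\ge c\gamma^\eta$, then part 2 gives $\gamma>c\gamma^\eta$, a contradiction. The implicit function theorem completes part 3.

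For part 4, let $T_{\ell k}=R_{\ell k}^2\chi_k\mathbf 1_{\ell\ne k}$. When all $\chi_k$ are finite, $T$ is irreducible with Perron eigenvalue $\Lambda$. If moreover $\gamma^*\ne0$, then $\gamma^*\le2\Phi(\gamma^*/2)\le T\gamma^*$, and by (5) the first inequality is strict in some coordinate. Pairing with the left Perron vector gives $\Lambda>1$. So $\Lambda\le1$ forces $\gamma^*=0$ and $q_\ell=1-\mu_\ell(f_\ell)=0$.

If $\Lambda>1$, choose finite $0<\chi'<\chi$ whose Perron eigenvalue $\Lambda'$ still exceeds one, with right Perron vector $p$. For small $c>0$, we have $\Phi(cp)\ge c\Lambda'p-O(c^2)\ge cp$. Hence $\gamma^*>0$, and $q_\ell=1-(1+\gamma_\ell^*+\theta_\ell^*)^{-1}>0$. ∎

**Smoothing the signal.** For $0<\epsilon<\lambda_{\min}(R)$, write
$$x=\sqrt{1-\epsilon}\,\tilde x+\sqrt\epsilon\,\xi,\qquad \tilde x\sim\mathcal N(0,\tilde R\otimes I),\qquad \tilde R=\frac{R-\epsilon I}{1-\epsilon},$$
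with $\xi$ standard Gaussian and independent of $\tilde x$. The same observations form a multi-view model with signal $\tilde x$. We call it the *smoothed model*. It has $\tilde\nu_\ell=\epsilon\mu_\ell+(1-\epsilon)\nu_\ell$, so $\tilde f_\ell=\epsilon+(1-\epsilon)f_\ell$. Also $\frac1n|x_\ell-\tilde x_\ell|^2$ concentrates at its mean, which is less than $2\epsilon$.

**Lemma 2.2.** *Let $\psi(u)=(1-\epsilon)u/(1+\epsilon u)$. Then $\gamma^*=\psi(\tilde\gamma^*)$ and $\tilde\theta^*=\psi(\theta^*)$. In particular, $\tilde q\to q$ as $\epsilon\downarrow0$.*

*Proof.* We use the identities
$$\epsilon+\frac{1-\epsilon}{1+u}=\frac1{1+\psi(u)},\qquad \frac{\tilde f}{1+u\tilde f}=\frac{\epsilon}{1+\epsilon u}+\frac{1-\epsilon}{(1+\epsilon u)^2}\cdot\frac{f}{1+\psi(u)f}.$$
By the second, $\tilde m(u)$ is unchanged when $f$ is replaced by the constant $1/(1+\theta(\psi(u)))$. The first then gives $\tilde\theta_\ell=\psi\circ\theta_\ell\circ\psi$.

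By (4), $1/(1+\Gamma_\ell(\theta))$ is the conditional variance of coordinate $\ell$ of an $\mathcal N(0,R)$ vector, when each coordinate $k\ne\ell$ is observed at signal-to-noise ratio $\theta_k$. Such an observation sees the smoothed coordinate at ratio $\psi(\theta_k)$. The first identity therefore gives $\Gamma=\psi\circ\tilde\Gamma\circ\psi$.

With $\Xi=\tilde\Gamma\circ\psi\circ\theta$, we have $\Phi=\psi\circ\Xi$ and $\tilde\Phi=\Xi\circ\psi$. Thus $\psi$ is an increasing bijection between their fixed points. ∎

## 3. Linearity of stable views

This section concerns a single view and a fixed $\gamma>0$. Write $u\wedge v=uv^\top-vu^\top$ and $[A,B]=AB-BA$.

**Lemma 3.1 (Rotation identity).** *Suppose the channel has a positive density $\mathcal L(x,Y)$ with respect to some measure, with $\mathcal L(Ox,OYO^\top)=\mathcal L(x,Y)$. Suppose that $\mathcal L$ is $C^1$ in $Y$, and that $S=\nabla_Y\log\mathcal L$ is integrable. Then*
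$$\gamma\,\hat x\wedge y=2\big[Y,\mathbb E(S\mid Y,y)\big],\qquad \big[Y,\mathbb E(S\mid Y)\big]=0 .$$

*Proof.* On each sphere $|x|=r$, the posterior density is proportional to $\mathcal L(x,Y)e^{\gamma\langle x,y\rangle}$. Its integral is unchanged under $x\mapsto e^{u\Omega}x$, for antisymmetric $\Omega$. We have $\mathcal L(e^{u\Omega}x,Y)=\mathcal L(x,e^{-u\Omega}Ye^{u\Omega})$. So the logarithmic derivative at $u=0$ is
$$\operatorname{Tr}\Big(\Omega\big(\tfrac\gamma2\,x\wedge y-[Y,S]\big)\Big).$$
This has posterior mean zero for every $\Omega$, which is the first identity. The second is the same argument without $y$. ∎

**Lemma 3.2 (A criterion for linearity).** *Let $w:\mathbb R\to\mathbb R$ be continuous and nonzero $\nu$-almost everywhere. Suppose that along a subsequence*
$$\hat x\wedge w(Y)y=n[Y,M],\qquad \mathbb E\|M\|_F^2=O(1).$$
*Then $\mathcal M_n(\gamma;Y)\to m(\gamma)$ along that subsequence.*

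*Proof.* Since $\mathcal M_n=1-\frac1n\mathbb E|\hat x|^2$, it suffices to show that $\limsup\frac1n\mathbb E|\hat x|^2\le1-m(\gamma)$.

Cover $[-K,K]$ by $O(K/\delta)$ disjoint intervals of length $\delta$ whose endpoints are not atoms of $\mu+\nu$. Call an interval $J$ good if $\int_Jw^2d\nu>\delta^{3/2}$. Let $\mathcal B$ be the complement of the union of the good intervals. The intervals that are not good have total $w^2\nu$-mass $O(K\sqrt\delta)$. Since $\nu\ll w^2\nu$, we get $\nu(\mathcal B)\to0$ as $\delta\to0$ and then $K\to\infty$.

For good $J$, put $P_J=\mathbf 1_J(Y)$ and $y_J=P_Jw(Y)y$. Let $r_J$ be the component of $P_J\hat x$ orthogonal to $y_J$. Then
$$|\hat x|^2=|\mathbf 1_{\mathcal B}(Y)\hat x|^2+\sum_J\frac{\langle\hat x,y_J\rangle^2}{|y_J|^2}+\sum_J|r_J|^2 .$$
After division by $n$, all terms are uniformly integrable, because $|\hat x|^2\le\mathbb E[|x|^2\mid Y,y]$. By Jensen's inequality, the first term has mean at most $n\nu(\mathcal B)+o(n)$.

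For the second term, we have in $L^1$
$$\tfrac1n|y_J|^2\to\int_Jw^2\,d(\nu+\mu/\gamma),\qquad \tfrac1n\langle\hat x,y_J\rangle=\mathbb E\big[\tfrac1n\langle x,y_J\rangle\mid Y,y\big]\to\int_Jw\,d\nu .$$
Its normalized limit is thus the maximum of $2\nu(g)-(\nu+\mu/\gamma)(g^2)$ over functions $g=\sum_Jc_Jw\mathbf 1_J$. By (3), this is at most $1-m(\gamma)$.

Finally, eigenvalues in $J$ differ by at most $\delta$, so
$$2|y_J|^2|r_J|^2=\|P_J(\hat x\wedge w(Y)y)P_J\|_F^2\le n^2\delta^2\|P_JMP_J\|_F^2 .$$
W.h.p. $|y_J|^2\ge\delta^{3/2}n$ for all good $J$, and then $\sum_J|r_J|^2\le n\sqrt\delta\,\|M\|_F^2$. Let $n\to\infty$, then $\delta\to0$, then $K\to\infty$. ∎

We recall the effect of GOE noise on the spectrum. Let $G_\mu(z)=\int(z-a)^{-1}\mu(da)$. Biane [Bi] shows that the free convolution $\mu^t$ of $\mu$ with the semicircle law of variance $t$ has the following properties.

- $G_{\mu^t}=G_\mu\circ\omega_t$, where $\omega_t(z)=z-tG_{\mu^t}(z)$ extends continuously to $\mathbb R$.
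- $\mu^t$ has density $p_t(\lambda)=\operatorname{Im}\omega_t(\lambda)/(\pi t)$.
- For real $\lambda$, the equation $\omega+tG_\mu(\omega)=\lambda$ has a solution in the open upper half-plane exactly when $p_t(\lambda)>0$. That solution is $\omega_t(\lambda)$.

The isotropic law for deformed GOE matrices says that, for $\operatorname{Im}z>0$, normalized traces and quadratic forms of $(z-Y^t)^{-1}$ agree asymptotically with those of $(\omega_t(z)-Y)^{-1}$. Here the test vectors are unit vectors independent of $Z$. See [Pa], and [BBvH, Theorem 2.8] together with Gaussian concentration. Thus $Y^t$ is a view, with $G_{\nu^t}=G_\nu\circ\omega_t$.

**Lemma 3.3.** *We have $m^t(\gamma)\ge m(\gamma)$, and $m^t(\gamma)\to m(\gamma)$ as $t\downarrow0$. The map $t\mapsto m^t(\gamma)$ is lower semicontinuous on $(0,\infty)$.*

*Proof.* For real $a$, the function $1/(\omega_t(z)-a)$ is the Cauchy transform of a probability measure. These measures form a Markov kernel that sends $\mu$ to $\mu^t$ and $\nu$ to $\nu^t$. Jensen's inequality in (3) gives $m^t\ge m$. As $t\downarrow0$ both measures converge weakly, so (3) with continuous $g$ gives $\limsup m^t\le m$.

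On $\{p_t>0\}$, the measure $\nu^t$ has density $\bar p_t=-\pi^{-1}\operatorname{Im}G_\nu(\omega_t)$. Hence
$$m^t(\gamma)=\int_{p_t>0}\frac{p_t\bar p_t}{p_t+\gamma\bar p_t}\,d\lambda .$$
By Hurwitz's theorem and the third property above, $\omega_t(\lambda)$ is continuous in $t$ wherever $p_t(\lambda)>0$. Fatou's lemma finishes the proof. ∎

**Proposition 3.4.** *For every view and every $t>0$, the view $Y^t$ is linear.*

*Proof.* Let $M_t=\mathbb E[Y\mid Y^t,y]-\mathbb E[Y\mid Y^t]$. The Lebesgue density of $Y^t$ given $x$ satisfies Lemma 3.1, with $S=\frac n{2t}(\mathbb E[Y\mid x,Y^t]-Y^t)$. Therefore
$$\hat x\wedge y=\frac n{\gamma t}[Y^t,M_t],\qquad\text{where }\hat x=\mathbb E[x\mid Y^t,y].$$

We bound $M_t$ by mutual information. In the Frobenius geometry, $Y^t$ is a Gaussian observation of $Y$ at signal-to-noise ratio $n/(2t)$. The I-MMSE identity [GSV] says that the derivative of mutual information in this ratio is half the minimum mean square error. Since
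$$I(y;Y^t)=I(Y;Y^t)-I(Y;Y^t\mid y),$$
the derivative of $I(y;Y^t)$ is $\frac12\mathbb E\|M_t\|_F^2$. Also $I(y;Y^t)\le I(y;x)=\frac n2\log(1+\gamma)$. Integrating gives
$$\int_0^\infty\mathbb E\|M_t\|_F^2\,\frac{dt}{t^2}\le2\log(1+\gamma).\tag{6}$$

Fix $t$, and pass to a subsequence along which $\mathcal M_n(\gamma;Y^t)$ tends to its lower limit. By (6) and Fatou's lemma, for almost every $t'<t$ there is a further subsequence on which $\mathbb E\|M_{t'}\|_F^2$ is bounded. On it, Lemma 3.2 gives
$$\mathcal M_n(\gamma;Y^t)\ge\mathcal M_n(\gamma;Y^{t'})\to m^{t'}(\gamma).$$
Let $t'\uparrow t$ and use Lemma 3.3. The lower limit is at least $m^t(\gamma)$, as required. ∎

By Proposition 3.4 and Lemma 3.3, the double limit in Definition 1.2 equals $m(\gamma)-\liminf_n\mathcal M_n(\gamma;Y)$. So a view is stable if and only if it is linear. This proves Theorem 1.6, except for its part (c).

## 4. Analysis of the Stieltjes transform

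Suppose that all views are linear, and fix $\epsilon$. We first show that the posterior score of $\tilde x$ is nearly linear.

Take $\gamma=(1-\epsilon)/\epsilon$. Then $(x_\ell,Y_\ell,\tilde x_\ell/\sqrt{1-\epsilon})$ has the law of the triple $(x,Y,y)$ for view $\ell$. The conditional density of $\tilde x_\ell$ is a Gaussian convolution, so
$$s_\ell:=-\nabla\log p(\tilde x_\ell\mid Y_\ell)=\epsilon^{-1}\big(\tilde x_\ell-\sqrt{1-\epsilon}\,\mathbb E[x_\ell\mid Y_\ell,\tilde x_\ell]\big).$$
For a linear view, $\frac1n\mathbb E|\hat x-g(Y)y|^2$ converges to the excess of $g$ over the minimum in (3). Choose continuous $[0,1]$-valued functions $g_{\ell,n}$ that approach $g_*$ in $L^2(\mu_\ell+\nu_\ell)$ sufficiently slowly, and put $h_{\ell,n}=(1-g_{\ell,n})/\epsilon$. Then
$$\mathbb E|s_\ell-h_{\ell,n}(Y_\ell)\tilde x_\ell|^2=o(n),$$
and the empirical spectral law of $h_{\ell,n}(Y_\ell)$ tends to the law of $1/\tilde f_\ell$ under $\mu_\ell$. If the spectrum of $Y_\ell$ lies in a fixed finite set of atoms of $\mu_\ell$, we simply take $h_{\ell,n}=1/\tilde f_\ell$.

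For the rest of this section, all symbols refer to the smoothed model and we drop the tildes. We identify an $L\times L$ matrix with its tensor product with the identity. Set
$$H=R^{-1}-I+\bigoplus_\ell h_{\ell,n}(Y_\ell),\qquad \Sigma=\mathbb E[xx^\top\mid Y_1,\dots,Y_L].$$
By conditional independence, the negative gradient of the joint log-posterior is $s=(R^{-1}-I)x+(s_\ell)_\ell$. Thus $\mathbb E|s-Hx|^2=o(n)$. The posterior is smooth and $s,x$ are square integrable, so integration by parts gives $\mathbb E[sx^\top\mid Y_1,\dots,Y_L]=I$. By Cauchy–Schwarz,
$$H\Sigma=I-\mathcal E,\qquad \mathbb E\|\mathcal E\|_1=o(n).\tag{7}$$

**The bulk of $H$.** Let $O_\ell$ be the reflection taking $x_\ell/|x_\ell|$ to an independent uniform unit vector, and put $Y_\ell^\circ=O_\ell Y_\ell O_\ell^\top$. Given $x$, the matrices $Y_\ell^\circ$ are independent and orthogonally invariant. Uniformly bounded functions of them with convergent spectral laws are therefore asymptotically free [CŚ]. Moreover, $\phi(Y_\ell)-\phi(Y_\ell^\circ)$ has rank at most two.

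Let $\mathsf h_\ell$ be free variables, under a faithful trace $\varphi$, with the laws of $1/f_\ell$ under $\mu_\ell$. Put $\mathsf H=R^{-1}-I+\bigoplus_\ell\mathsf h_\ell$. If $E_\ell$ is the projection on block $\ell$, then for continuous $\phi$,
$$\tfrac1n\operatorname{Tr}(E_\ell\phi(H))\to\varphi(\phi(\mathsf H)_{\ell\ell})=:\sigma_\ell(\phi)\qquad\text{in probability.}$$

**Lemma 4.1.** *The probability measure $\sigma_\ell$ is carried by $(0,\infty)$, and $\int\lambda^{-1}d\sigma_\ell=1-q_\ell$.*

*Proof.* For $\delta>0$, let $Q=\mathbf 1_{(-\infty,\delta)}(H)$. By (7), $\operatorname{Tr}Q\le\delta\operatorname{Tr}\Sigma+\|\mathcal E\|_1$. Hence $\sigma_\ell((-\infty,\delta))\le L\delta$, which proves the first claim.

For $\eta>0$, take $\gamma=\gamma^\eta$, $\theta=\theta(\gamma)$ and $m_\ell=m_\ell(\gamma_\ell)$. Define
$$C=(R^{-1}+\eta I+\Theta)^{-1},\quad D=\operatorname{diag}(m_\ell),\quad N=CD^{-1}-I,\quad \mathsf a_\ell=\frac{(\mathsf h_\ell+\gamma_\ell)^{-1}}{m_\ell}-1 .$$
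By (4), the fixed point equation says that $C_{\ell\ell}=m_\ell$. So $N$ has zero diagonal. Also $\varphi(\mathsf a_\ell)=0$. With $\mathsf a=\bigoplus_\ell\mathsf a_\ell$, we have
$$\mathsf H+\eta=C^{-1}-D^{-1}+D^{-1}(1+\mathsf a)^{-1}=C^{-1}(1-N\mathsf a)(1+\mathsf a)^{-1}.\tag{8}$$

For large $\eta$, both $N$ and $\mathsf a$ are $O(1/\eta)$, because $\gamma_\ell\ge\eta$ while $\mathsf h_\ell$ and $\theta_\ell$ are at most $1/\epsilon$. Hence
$$(\mathsf H+\eta)^{-1}=(1+\mathsf a)\sum_{k\ge0}(N\mathsf a)^kC .$$
Apart from $C$, every term consists of alternating products of centered free variables, and has trace zero. Thus
$$\int(\lambda+\eta)^{-1}d\sigma_\ell=m_\ell(\gamma_\ell^\eta)$$
for large $\eta$. Both sides are analytic on $(0,\infty)$, by the first claim and Lemma 2.1, so they agree there. Let $\eta\downarrow0$. ∎

For $\delta>0$, put $\Pi=\mathbf 1_{[-\delta,\delta]}(H)$. Let $H^+$ be the inverse of $H$ on the range of $I-\Pi$, extended by zero.

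**Proposition 4.2.** *We have $\mathbb E\|\Sigma-\Pi\Sigma\Pi-H^+\|_1=o(n)$. If $\delta$ is not an atom of $\sigma_\ell$, then*
$$\tfrac1n\mathbb E|E_\ell\Pi x|^2\to q_\ell+\int_{(0,\delta]}\lambda^{-1}d\sigma_\ell .$$

*Proof.* By (7), $(I-\Pi)\Sigma=H^+-H^+\mathcal E$. This identity and its transpose give
$$\Sigma-\Pi\Sigma\Pi-H^+=-H^+\mathcal E-\Pi\mathcal E^\top H^+ .$$
Since $\|H^+\|\le1/\delta$, the first claim follows. Taking the trace against $E_\ell$ gives $\mathbb E|E_\ell\Pi x|^2=n-\mathbb E\operatorname{Tr}(E_\ell H^+)+o(n)$. Now apply Lemma 4.1. ∎

## 5. Outlier analysis

We prove Theorem 1.4. Its claims about $q$ are Lemma 2.1(4), so assume $\Lambda>1$.

### 5.1. Reduction to finite spectra

Fix $c<1$ close to one. By Lemma 3.3, for small $t$ the value $m_\ell^t(c\gamma_\ell^*)$ is close to $m_\ell(c\gamma_\ell^*)$. Choose a step function $g$ that nearly attains this value in (3), with no jump at an atom of $\nu_\ell^t$.

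We may assume that each interval of $g$ has positive $\mu_\ell^t$-mass. To arrange this, set $g=1$ on the null intervals, merge adjacent ones, and extend each until it has a small positive mass. This is possible because $\mu_\ell^t$ has no atoms, and its cost in (3) is arbitrarily small.

Number the intervals $J_1,J_2,\dots$, and put $Y_\ell'=\sum_jj\,\mathbf 1_{J_j}(Y_\ell^t)$. This is a view, and $m_\ell'(c\gamma_\ell^*)$ is as close to $m_\ell(c\gamma_\ell^*)$ as we wish. Since $\Phi(c\gamma^*)>c\gamma^*$, we can ensure that $\Phi'(c\gamma^*)\ge c\gamma^*$. By Lemma 2.1(1), the new fixed point is at least $c\gamma^*$. We can therefore also ensure that $q_\ell'\ge q_\ell-\zeta/2$. Since $\chi_\ell>0$ gives $\theta_\ell(c\gamma_\ell^*)>0$, we can ensure that the new $\theta^*$ is positive as well.

Each view $Y'_\ell$ is linear. Indeed, $\hat x$ is fixed by every orthogonal map that fixes $y$ and $Y_\ell'$. So $\hat x$ is parallel to $y$ within each eigenspace, and the diagonal blocks of $\hat x\wedge y$ vanish. Distinct eigenvalues differ by at least one. Hence $\hat x\wedge y=n[Y'_\ell,M]$ with $\|M\|_F\le2|\hat x||y|/n$, and Lemma 3.2 applies.

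Now smooth the signal. The matrix $H$ of Section 4 is then exactly (2). By Lemma 2.2 and the bound on $|x_\ell-\tilde x_\ell|$, for small $\epsilon$ it suffices to prove that the overlaps with $\tilde x_\ell$ converge to $\tilde q'_\ell$.

For the rest of this section we drop primes and tildes, and write $\gamma,\theta$ for $\gamma^*,\theta^*$. These vectors are positive and finite, $R$ is irreducible, $\nu_\ell=f_\ell\mu_\ell$, and $h_\ell=1/f_\ell$ takes finitely many positive values.

### 5.2. At most one small eigenvalue

Let $P$ be the projection on the span of $x_1,\dots,x_L$. Consider a fixed linear combination $T$ of $x_\ell x_\ell^\top/n$, a function of $Y_\ell$, and a function of $Y_\ell^\circ$. We call $T$ *centered of type $\ell$* if $\frac1n\operatorname{Tr}T\to0$ and $\|PTP\|\to0$. All limits of random quantities in this section are in probability. The next lemma is proved in Appendix A.

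**Lemma 5.1.** *For every function $\phi$, the matrices*
$$\phi(Y_\ell)-\mu_\ell(\phi)I-\big(\nu_\ell(\phi)-\mu_\ell(\phi)\big)\frac{x_\ell x_\ell^\top}n\qquad\text{and}\qquad\phi(Y_\ell^\circ)-\mu_\ell(\phi)I$$
*are centered. Let $T_1,\dots,T_k$ be centered, with consecutive types distinct. Then $\|PT_1\cdots T_kP\|\to0$. If $k\ge3$ and $T_1,T_k$ have bounded rank, then $\|T_1\cdots T_k\|\to0$.*

We also use two known results.

- **Strong convergence.** Take independent Haar orthogonal conjugates of matrices with fixed finite spectra, where each eigenvalue has a positive limiting proportion. Then the norm of any polynomial in them, with matrix coefficients, converges to its norm in free variables. The unitary case is in [CM]. Appendix A derives the orthogonal case from [FSW].
- **A Haagerup inequality** [DHR, Section 3]. For bounded centered free variables $\mathsf a_\ell$, a linear combination of alternating products of length $k$ has operator norm at most $K(2k+1)^{3/2}$ times its $L^2$ norm. The constant $K$ depends only on the $\mathsf a_\ell$.

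**Lemma 5.2.** *The operator $\mathsf H$ is invertible. There is $\delta_0>0$ such that, w.h.p., $H$ has at most one eigenvalue in $[-\delta_0,\delta_0]$, counted with multiplicity.*

*Proof.* **Step 1: the free operator.** Use the notation of (8) with $\eta=0$. Let $a_\ell=(h_\ell+\gamma_\ell)^{-1}/m_\ell-1$ and $A=\bigoplus_\ell a_\ell(Y_\ell)$. The same algebra gives
$$H=C^{-1}(I-NA)(I+A)^{-1},\tag{9}$$
where $I+A$ and its inverse are bounded.

Distinct alternating products are orthogonal in $L^2$. So the squared $L^2$ norms of the entries of $(N\mathsf a)^k$ are the entries of $\mathcal J^k$, where $\mathcal J_{\ell j}=N_{\ell j}^2\,\varphi(\mathsf a_j^2)$. Differentiating the definition of $\theta_j$ gives $\theta_j'(\gamma_j)=\varphi(\mathsf a_j^2)$. By (4), $D\Phi(\gamma)=D^{-2}\mathcal JD^2$.

Lemma 2.1(3) and the Haagerup inequality now give $\|(N\mathsf a)^k\|=O(r^k)$ for some $r\in(0,1)$. In particular, $\mathsf H$ is invertible.

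**Step 2: removing the signal.** Since $h_\ell\nu_\ell=\mu_\ell$, we have
$$\beta_\ell:=\nu_\ell(a_\ell)=\frac{1-m_\ell}{\gamma_\ell m_\ell}-1=\frac{\theta_\ell}{\gamma_\ell}.$$
Let $V$ be the $Ln\times L$ block diagonal matrix with blocks $x_\ell/\sqrt n$, and let $\beta=\operatorname{diag}(\beta_\ell)$. Define
$$B=A-V\beta V^\top,\qquad B^\circ=\bigoplus_\ell a_\ell(Y_\ell^\circ),\qquad F=B-B^\circ .$$
The blocks of these three matrices are centered, and those of $F$ have rank at most three.

For fixed $k$, expand $(NB^\circ+NF)^k$. Since $N$ has zero diagonal, all products alternate. By Lemma 5.1, a term containing two nonadjacent factors $NF$ tends to zero. Only $O(k)$ terms remain, each with at most two factors $NF$. By strong convergence and Step 1,
$$\|(NB)^k\|\le K'kr^k+o(1),$$
where $K'$ does not depend on $k$.

Fix $k$ with $K'kr^k<1/4$. Then w.h.p. the series $\mathcal R=\sum_{j\ge0}(NB)^j$ converges at a geometric rate independent of $n$. Applying Lemma 5.1 term by term gives
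$$V^\top\mathcal RNV\to N\odot R,$$
where $\odot$ is the entrywise product.

Suppose that $(I-NA)u=b$, and put $p=V^\top u$. Then $u=\mathcal RNV\beta p+\mathcal Rb$. Hence, uniformly in $u$,
$$|u|=O(|p|+|b|),\qquad \big|(I-(N\odot R)\beta)p\big|\le o(1)|p|+O(|b|).\tag{10}$$

**Step 3: the finite-dimensional kernel.** Let $p=(N\odot R)\beta p$. Write $p_\ell=m_\ell\gamma_\ell e_\ell$ and $\Delta=\operatorname{diag}(e_\ell)$. Adding $m_\ell\theta_\ell e_\ell$ to both sides of the $\ell$-th equation gives
$$(1-m_\ell)e_\ell=(C\Theta\Delta R)_{\ell\ell}.$$
Also $1-m_\ell=(C\Theta R)_{\ell\ell}$, because $C\Theta R=R-C$. Multiply by $\theta_\ell e_\ell$ and sum over $\ell$. With $W=\Theta^{1/2}R\Theta^{1/2}$ and $g(u)=u/(1+u)$, we have $\Theta^{1/2}C\Theta^{1/2}=g(W)$. We obtain
$$\operatorname{Tr}(\Delta^2g(W)W)=\operatorname{Tr}(\Delta g(W)\Delta W).$$
In an eigenbasis of $W$, with eigenvalues $w_i$, this reads
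$$\sum_{i,j}\Delta_{ij}^2(w_i-w_j)\big(g(w_i)-g(w_j)\big)=0 .$$
Since $g$ is strictly increasing, $\Delta$ commutes with $W$. Thus $e_\ell=e_j$ whenever $R_{\ell j}\ne0$. By irreducibility, $e$ is constant.

The kernel of $I-(N\odot R)\beta$ therefore has dimension at most one. Requiring $V^\top u$ to be orthogonal to it defines a subspace of codimension at most one. On that subspace, (10) gives $|u|=O(|b|)$. By (9), the second smallest singular value of $H$ is bounded below w.h.p. ∎

### 5.3. Proof of Theorem 1.4

Take $\delta<\delta_0/2$ small enough that $[-\delta,\delta]$ misses the spectrum of $\mathsf H$. By Proposition 4.2, the expectations of both
$$\tfrac1n|E_\ell\Pi x|^2\qquad\text{and}\qquad\tfrac1n\langle x,E_\ell\Pi x\rangle\tag{11}$$
converge to $q_\ell$. We show that both quantities concentrate.

For any fixed product $T$ of functions of the views, $\frac1nx_j^\top Tx_k$ converges to a constant. To see this, merge adjacent factors of the same type. Write each factor as a centered matrix, plus a scalar, plus a multiple of $x_\ell x_\ell^\top/n$. The fully centered term vanishes by Lemma 5.1, and the other terms are handled by induction on the length.

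Let $\phi:\mathbb R\to[0,1]$ be continuous, equal to one on $[-\delta,\delta]$, and zero outside $[-2\delta,2\delta]$. By polynomial approximation, the quantities (11) with $\phi(H)$ in place of $\Pi$ converge to constants. By Proposition 4.2 and Lemma 5.2,
$$\mathbb E|(\phi(H)-\Pi)x|^2=\mathbb E\operatorname{Tr}\big((\phi(H)-\Pi)^2H^+\big)+o(n)=o(n).$$
By uniform integrability, both quantities in (11) therefore converge to $q_\ell>0$.

In particular, $\Pi\ne0$ w.h.p., and so $\Pi$ has rank one by Lemma 5.2. As $\delta$ is arbitrarily small, the corresponding eigenvalue tends to zero. Its eigenvector is parallel to $\Pi x$. Hence
$$\frac{\langle v_\ell,x_\ell\rangle^2}{n|v_\ell|^2}=\frac{\langle x,E_\ell\Pi x\rangle^2}{n|E_\ell\Pi x|^2}\to q_\ell .$$
This proves part 1.

In the setting of part 2, strong convergence applies to $A$ itself. So $\|(NA)^k\|\le1/2$ w.h.p. for some fixed $k$, and (9) bounds $\|H^{-1}\|$. ∎

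## 6. Lower bounds

*Proof of Theorem 1.5.* Stable views are linear, so Section 4 applies to the smoothed model. Let $\hat v$ be a unit estimator, regarded as a vector in block $\ell$. By Proposition 4.2, and since $\Pi\Sigma\Pi$ is positive semidefinite,
$$\mathbb E\langle\hat v,\tilde x_\ell\rangle^2=\mathbb E\,\hat v^\top\Sigma\hat v\le\mathbb E\operatorname{Tr}(E_\ell\Pi\Sigma\Pi)+\delta^{-1}+o(n),$$
uniformly in $\hat v$. Divide by $n$, let $n\to\infty$, and then let $\delta\downarrow0$ through non-atoms of $\sigma_\ell$. The right side tends to $\tilde q_\ell$. Therefore
$$\limsup_n\sqrt{\mathrm{Ov}_\ell}\le\sqrt{\tilde q_\ell}+\sqrt{2\epsilon}.$$
Let $\epsilon\downarrow0$ and use Lemma 2.2. In a nondegenerate model, Theorem 1.4 gives the matching bound. ∎

*Completion of the proof of Theorem 1.6.* Theorem 1.5 shows that (a) implies (c).

Suppose that (b) fails, so that $\liminf_n\mathcal M_n(\gamma;Y_1)<m_1(\gamma)$ for some $\gamma>0$. Take the second view $Y_2=x_2x_2^\top/n$. It has $m_2\equiv0$, so it is linear and hence stable. Choose $\rho>0$ with $\rho^2/(1-\rho^2)=\gamma$. Then $\theta_2\equiv\infty$, $\gamma_1^*=\gamma$ and $q_1=1-m_1(\gamma)$.

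The second view reveals $y=x_2/\rho$ up to sign. The posterior mean $\hat x=\mathbb E[x_1\mid Y_1,y]$ is odd in $y$, so it too is known up to sign. By Jensen's inequality, its direction has overlap at least $\frac1n\mathbb E|\hat x|^2=1-\mathcal M_n(\gamma;Y_1)$. Thus (c) fails. ∎

*Proof of Corollary 1.7.* The overlaps are monotone in $t$. Since $m_\ell^t\ge m_\ell$, Lemma 2.1(1) gives $q^t\le q$. Theorems 1.5 and 1.6 then give $\limsup_n\mathrm{Ov}_\ell^t\le q_\ell$. The estimator of Theorem 1.4 uses only the matrices $Y_\ell^t$ for some $t>0$, which gives the reverse bound in the limit. ∎

## Appendix A. Deferred random matrix proofs

**Proof of Lemma 5.1.** Condition on $x$. The law of $Y_\ell$ is invariant under the stabilizer of $x_\ell$. So an orthonormal basis of $\operatorname{range}P\cap x_\ell^\perp$ acts on it as a uniform random frame in $x_\ell^\perp$. Concentration on the sphere and Definition 1.1 show that the first matrix is centered. The second is centered by full invariance.

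Without changing the joint law, we may write $T_i=U_{\ell_i}D_iU_{\ell_i}^\top$, where $\ell_i$ is the type of $T_i$. Here the $U_\ell$ fix $\operatorname{range}P$, are independent Haar matrices on its complement, and are independent of the $D_i$. Condition on the $D_i$ as well.

In either product, insert $P+(I-P)$ between consecutive factors. The term with only $P$'s contains some $PT_iP$, and tends to zero. Every other term contains a maximal run of insertions $I-P$, with a factor of bounded rank at each end. It therefore suffices to prove, on the complement of $\operatorname{range}P$, that
$$u^\top U_{k_0}^\top\big(U_{k_1}D'_1U_{k_1}^\top\big)\cdots\big(U_{k_j}D'_jU_{k_j}^\top\big)U_{k_{j+1}}v\to0 .$$
Here $j\ge0$, consecutive indices differ, $u,v$ are bounded deterministic vectors, and the $D'_i$ are bounded with vanishing normalized traces. This is a standard fact (compare [CHS]), and we prove it by Haar conditioning, as in [RSF].

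Apply the factors from right to left, revealing each $U_k$ only on the vectors to which it or its transpose is applied. Given the revealed pairs $(p,U_kp)$, the matrix $U_k$ is a uniform isometry between the two orthogonal complements.

Call an output *fresh* if, up to an $o(1)$ error and given the past, it is uniform on a centered sphere of bounded radius in a subspace of bounded codimension. An output is fresh whenever the input is asymptotically orthogonal to the vectors already revealed on its side of that matrix. If $p$ is fresh, then $p$ and $D'_ip$ are asymptotically orthogonal to all earlier vectors, and $\langle p,D'_ip\rangle\to0$.

The first output is fresh. The input of $U_{k_i}^\top$ is a fresh output of a different matrix, so its output $p$ is fresh. The input of $U_{k_i}$ is then $D'_ip$, so its output is fresh too. By induction the last output is fresh, and its inner product with $u$ tends to zero. ∎

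**Strong convergence in the orthogonal case.** Fan, Sun and Wang [FSW] prove that a GOE matrix, together with a strongly convergent deterministic family, converges strongly. Take a GOE matrix of size $(L+1)n$, and let $X_1,\dots,X_L$ be the off-diagonal $n\times n$ blocks in its first block row.

The flag of eigenspaces of the $\ell$-th Haar conjugate can be realized as the ranges of $X_\ell Q_{\ell j}X_\ell^\top$, for nested coordinate projections $Q_{\ell j}$ whose limiting rank proportions are below one. The deterministic matrices involved are sums of mutually orthogonal projections with positive limiting traces, so they converge strongly.

The Wishart matrices $X_\ell Q_{\ell j}X_\ell^\top$ have a spectral gap above zero w.h.p. Their range projections are thus fixed continuous functions of them, and also converge strongly. The limit is free across $\ell$ by [CŚ].

## Appendix B. Examples

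**Spiked Wigner.** The view $\alpha xx^\top/n+Z$ is stable by Theorem 1.6. Apply the formulas of Section 3 with $\mu=\delta_0$, $\nu=\delta_\alpha$ and $t=1$. They give
$$f(\lambda)=|\alpha-\omega_1(\lambda)|^{-2}=(1+\alpha^2-\alpha\lambda)^{-1}.$$
For $\alpha<1$, this is $\sum_k\alpha^kp_k$ in the orthonormal polynomials of the semicircle law. So $\chi=\alpha^2/(1-\alpha^2)$.

**Spiked Wishart.** Let $U$ have $(\tau+o(1))n$ independent rows with law $\mathcal N(0,(I+\alpha xx^\top/n)/n)$. The matrix $Y=U^\top U$ is sufficient, and
$$\log\mathcal L=\frac{\alpha\,x^\top Yx}{2(1+\alpha|x|^2/n)}+\text{a function of }|x| .$$
Hence $\|\nabla_Y\log\mathcal L\|_F\le n/2$, and Lemmas 3.1 and 3.2 give linearity. The measure $\nu$ is computed in [No]. For $\tau\alpha^2<1$, its density is the one in the table. This equals $\sum_k(\alpha\sqrt\tau)^kp_k$ in the orthonormal polynomials of the Marchenko–Pastur law, which gives $\chi$.

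**CCA.** Let $U$ be $n\times d$ with independent $\mathcal N(0,1/d)$ entries, where $n/d\to\tau$. Let $a$ be an independent uniform unit vector. Put $x=\sqrt d\,Ua$ and $Y=UU^\top$. In the CCA model of [DHL], the two canonical variates $x_1,x_2$ are $\rho$-correlated Gaussian vectors. Given these vectors, the two data matrices are independent and invariant under right rotations, so $Y_1,Y_2$ are sufficient.

Conditioning on $U$ gives $\nu(d\lambda)=\lambda\,\mu(d\lambda)$. Thus $\chi=\operatorname{Var}(\mu)=\tau$. Rotating $a$, as in Lemma 3.1, gives $\mathbb E[a\wedge U^\top(y-x)\mid U,y]=0$. Multiplying by $U$ and $U^\top$ yields
$$\hat x\wedge Yy=-\big[Y,\mathbb E(xx^\top\mid Y,y)\big].$$
Lemma 3.2 applies with $w(\lambda)=\lambda$.

**Trace-ensemble noise.** Let $Y=\alpha xx^\top/n+Z_{\mathcal V}$, where $Z_{\mathcal V}$ has density proportional to $\exp(-\frac n2\operatorname{Tr}\mathcal V(Z))$. Assume that $\mathcal V'$ is Lipschitz and that $\mathcal V$ grows at least quadratically. Then $\mu$ is the equilibrium measure, and the Sherman–Morrison formula gives $G_\nu=G_\mu/(1-\alpha G_\mu)$. Relative to pure noise,
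$$\|\nabla_Y\log\mathcal L\|_F=\tfrac n2\big\|\mathcal V'(Y)-\mathcal V'(Y-\alpha xx^\top/n)\big\|_F=O(|x|^2).$$
Lemmas 3.1 and 3.2 show that this view is linear, and hence stable.
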